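# Convergence Time of Random Belief Evolution in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a social network takes to reach an equilibrium when, in every round, each of its $n$ agents independently reconsiders her belief with probability $p\in(0,1)$. Under majority rule, convergence is known to occur with probability one, by an argument that gives $2^{O(n^2)}$ expected rounds for fixed $p$. We show that the worst case for fixed $p$ is $2^{\Theta(n)}$. For $p\le 1/2$, we prove the bound $3n^2p^{-3}\exp(19np^{3/2})$ for every directed network and all monotone rules. Hence about $n^{1/3}$ agents can act in each round while the expected time stays polynomial, whatever the degrees. For majority rule on networks with at most $r$ blocks of identically connected agents, where $r\ge3$ is fixed, we find the threshold: the worst case is polynomial in $n$ and $1/p$ exactly when $p=O(\sqrt{\log n/n})$. For arbitrary networks the threshold remains open.

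## 1 Introduction

An equilibrium predicts what a group of agents will believe only if the group reaches it in reasonable time. Think of the residents of a town discussing whether a new bridge will open on schedule. Each day, some of them consult their acquaintances and adopt the prevailing view. If many do so on the same day, one camp may be persuaded by another just as the second is persuaded by the first. The exchange can then repeat for a long time.

Zhou [2013] formalized this process as random asynchronous belief evolution. The main theorem of that paper says that, under majority rule, the process converges on every finite directed network. The proof exhibits a converging schedule of at most $2n$ rounds and waits for chance to follow it. For fixed activation probabilities, this gives $2^{O(n^2)}$ expected rounds. We know of no better bound for arbitrary directed networks in the literature.

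In this paper, we strengthen that theorem to explicit bounds on the convergence time. We assume that agent $a$ acts independently in each round, with a probability $p_a\in(0,1)$ that does not change over time. Let $p$ and $q$ be the largest and smallest of these probabilities, and let $\lambda$ be their sum. For arbitrary monotone rules, we show that the expected number of rounds is at most

$$\frac{5n^2}{q^2}\prod_a(1-p_a)^{-1/2}.$$

When $p\le1/2$, our main result is the further bound

$$\frac{3n^2}{pq^2}\exp\big(\lambda\min\{19\sqrt p,\;43rp\}\big),$$

where $r\le n$ is the number of types of agents, defined in Section 2.

We also give lower bounds for majority rule with equal probabilities. They show that an exponent linear in $n$ is unavoidable for fixed $p$, and that the exponent $np^2$ is unavoidable with three types.

## 2 Random Belief Evolution in Social Networks

We use the framework of Zhou [2013]. A *social network* is a directed graph $N=\langle A,T\rangle$ on $n$ agents, with $(a,a)\in T$ for each $a$. The *neighbors* of $a$ are the agents $b$ with $(a,b)\in T$. A *belief profile* is a vector $x\in\{0,1\}^A$, and profiles are ordered coordinatewise.

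Each agent has a *belief evolution function* $f_a:\{0,1\}^A\to\{0,1\}$, and we write $f(x)=(f_a(x))_{a\in A}$. A profile $x$ is an *equilibrium* if $f(x)=x$. Under *majority rule*, $f_a(x)$ is the more frequent belief among the neighbors of $a$, and it is $x(a)$ in case of a tie.

Throughout, $f$ is *monotone*: $x\le y$ implies $f(x)\le f(y)$. Majority rule has this property.

**Definition 1 (Random evolution).** Fix $p_a\in(0,1)$ for each $a\in A$. In each round, agent $a$ is *active* with probability $p_a$, independently of other agents and rounds. We set $X_{t+1}(a)=f_a(X_t)$ if she is active, and $X_{t+1}(a)=X_t(a)$ otherwise. The *convergence time* $\tau$ is the first $t$ for which $X_t$ is an equilibrium.

We keep the notation $p=\max_a p_a$, $q=\min_a p_a$ and $\lambda=\sum_a p_a$. A subscript $x$ on an expectation or a variance means that $X_0=x$.

**Definition 2 (Types and blocks).** A *retention function* for $a$ is a Boolean function $\phi_a$ such that $\phi_a(x)=f_a(x)$ whenever $x(a)=1$. We say that $f$ has *at most $r$ types* if retention functions can be chosen so that at most $r$ of them are distinct. A network has *at most $r$ blocks* if its agents can be divided into at most $r$ groups so that, for $a\ne b$, whether $(a,b)\in T$ depends only on the groups of $a$ and $b$.

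Taking $\phi_a=f_a$ shows that every $f$ has at most $n$ types. Majority rule on a network with $r$ blocks has at most $r$ types. Indeed, two members of a block who both hold belief 1 have equally many neighbors holding each belief.

**Example 1.** Take an undirected bipartite graph in which every degree is positive and even, and add the loops. Let $\sigma_0$ assign 1 to one side and 0 to the other, and put $\sigma_{t+1}=1-\sigma_t$. Call $a$ *in phase* at time $t$ if her belief is $\sigma_t(a)$. If more than half of her neighbors on the other side are in phase, then majority rule recommends $\sigma_{t+1}(a)$, whatever her own belief.

An agent is *rising* at $x$ if $x(a)<f_a(x)$, and *falling* if $x(a)>f_a(x)$. It is useful to let these two kinds of agents move separately.

**Definition 3 (One-sided rounds).** For $B\subseteq A$, the map $u_B$ replaces $x(a)$ by $\max\{x(a),f_a(x)\}$ for each $a\in B$. The map $d_B$ does the same with the minimum. For a real function $h$ on profiles and the random active set $B$, put

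$$\mathsf Uh(x)=\mathbb E\,h(u_B(x)),\qquad \mathsf Dh(x)=\mathbb E\,h(d_B(x)),\qquad \mathsf Mh(x)=\mathbb E_x h(X_1).$$

For a fixed active set, all three updates preserve the order of profiles. Hence the three operators map increasing functions to increasing functions, where "increasing" is meant in the weak sense.

The next proposition says that an upward round has at least as much effect when it is performed earlier.

**Proposition 1.** *For every increasing $h$ and every $j\ge0$,*

$$\mathsf M^j\mathsf Uh\le \mathsf U\mathsf M^jh\qquad\text{and}\qquad \mathsf D\mathsf M^jh\le \mathsf M^j\mathsf Dh.$$

**Proof:** Let $B$ and $C$ be independent copies of the active set. Obtain $y$ from $x$ by simultaneously flipping the rising agents in $B$ and the falling agents in $C$. No agent is both rising and falling, so $y$ has the law of an ordinary round from $x$. We claim that

$$u_B(d_C(x))\le y\le d_C(u_B(x)).$$

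Suppose that the right inequality fails at $a$. Then $y(a)=1$, and so $u_B(x)(a)=1$. Since $d_C$ lowers this belief, we have $a\in C$ and $f_a(u_B(x))=0$. Monotonicity gives $f_a(x)=0$. Thus $a$ was not rising, and $x(a)=1$. She is therefore a falling agent in $C$, which contradicts $y(a)=1$. The left inequality follows by exchanging 0 and 1.

Taking expectations gives $\mathsf D\mathsf Uh\le\mathsf Mh\le\mathsf U\mathsf Dh$ for every increasing $h$. Since $\mathsf Uh$ and $\mathsf Dh$ are also increasing,

$$\mathsf M\mathsf Uh\le\mathsf U\mathsf D\mathsf Uh\le\mathsf U\mathsf Mh,\qquad \mathsf D\mathsf Mh\le\mathsf D\mathsf U\mathsf Dh\le\mathsf M\mathsf Dh.$$

The proposition follows by induction on $j$. $\Box$

Let $g(x)=\sum_a x(a)$ count the believers. Put

$$w^+(x)=\sum_{a\text{ rising}}p_a,\qquad w^-(x)=\sum_{a\text{ falling}}p_a,\qquad w=\min\{w^+,w^-\}.$$

Directly from the definitions,

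$$\mathsf Ug-\mathsf Mg=w^-,\qquad \mathsf Mg-\mathsf Dg=w^+. \tag{1}$$

The value $\mathsf M^jg(x)$ forecasts the number of believers $j$ rounds ahead. Successive forecasts for a fixed date form a bounded martingale, so their total variance is limited. This gives a criterion for convergence.

**Proposition 2.** *Let $L\ge1$ be an integer and let $\Lambda\ge1$. Suppose that, for all profiles $x$ and all $j\ge0$,*

$$\big(\mathsf M^{j+L-1}w(x)\big)^2\le\Lambda\,\mathrm{Var}_x\big(\mathsf M^jg(X_L)\big). \tag{2}$$

*Then $\mathbb E_x\tau\le5L\Lambda n^2/q^2$ for every $x$.*

**Proof:** Put $s=\lceil\Lambda n^2/q^2\rceil$, $H=sL$ and $\beta=\mathbb E_x w(X_{H-1})$. The variables $G_i=\mathsf M^{H-iL}g(X_{iL})$, for $0\le i\le s$, form a martingale with values in $[0,n]$.

For $i<s$, apply (2) at the profile $X_{iL}$ with $j=H-(i+1)L$. The quantity squared on the left has mean $\beta$, so Jensen's inequality gives $\beta^2\le\Lambda\,\mathbb E_x(G_{i+1}-G_i)^2$. Martingale increments are orthogonal, and hence

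$$s\beta^2\le\Lambda\,\mathrm{Var}_x(G_s)\le\Lambda n^2/4.$$

Thus $\beta\le q/2$. Every nonzero value of $w$ is at least $q$, so $w(X_{H-1})=0$ with probability at least $1/2$. This holds for every initial profile. The expected time to reach a profile with $w=0$ is therefore at most $2H$.

At such a profile $y$, either $f(y)\le y$ or $f(y)\ge y$. Consider the first case, as the second is symmetric. The next profile $y'$ satisfies $f(y)\le y'\le y$, and so $f(y')\le f(y)\le y'$. From then on beliefs only fall, and at most $n$ changes remain. Outside equilibrium, each round makes a change with probability at least $q$. Altogether,

$$\mathbb E_x\tau\le2H+n/q\le5L\Lambda n^2/q^2.\qquad\Box$$

## 3 Convergence Time of Belief Evolution

We begin with the obstacle to fast convergence. The oscillation in Example 1 can survive random activation for a long time.

**Theorem 3.** *Consider majority rule with $p_a=p\in(0,1)$ for all $a$.*

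*(i) For every $n\ge4$, some undirected network with $n$ agents and at most three blocks has a profile $x$ with*

$$\mathbb E_x\tau\ge\frac14\Big(1+\frac{p^2}{4(1-p)}\Big)^{\lfloor n/4\rfloor}-1.$$

*(ii) There are $d$ and $c>0$, depending only on $p$, and arbitrarily large undirected networks of degree $d$ (not counting loops), with $\mathbb E_x\tau\ge e^{cn}/4$ for some $x$.*

**Proof:** Let $\theta=1/(2-p)$. Then $\theta>1/2$ and $\theta=p+(1-p)(1-\theta)$.

(i) Take the complete bipartite graph with $\ell=2\lfloor n/4\rfloor$ agents on each side, and leave the remaining agents isolated. Initially, put each agent of the bipartite graph in phase independently with probability $\theta$.

Consider an auxiliary process with the same initial profile and active sets, in which an agent active at time $t$ always adopts $\sigma_{t+1}(a)$. At each time, its agents are independently in phase with probability $\theta$. By the Chernoff bound, the probability that at most half of a given side is in phase is at most

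$$\varepsilon=\big(4\theta(1-\theta)\big)^{\ell/2}=\Big(1+\frac{p^2}{4(1-p)}\Big)^{-\lfloor n/4\rfloor}.$$

Until this happens on some side, the real process agrees with the auxiliary one and is not in equilibrium. Thus $\Pr(\tau\ge t)\ge1-2t\varepsilon$. Summing the positive parts over $t\ge1$ gives $\mathbb E\tau\ge1/(4\varepsilon)-1$. Some initial profile attains at least this average.

(ii) Put $\gamma=(\theta-1/2)/2$ and choose an even $d\ge2/\gamma^3$. For every $d\ge3$, there are arbitrarily large connected $d$-regular bipartite graphs whose eigenvalues other than $\pm d$ have absolute value at most $2\sqrt{d-1}$ [Marcus et al., 2015]. Take one, with $\ell=n/2$ agents on each side. Call a time *good* if, on both sides, the fraction in phase is within $\gamma$ of $\theta$. Since $\ell\ge d$, we can choose $x$ so that time 0 is good.

At a good time, let $s\ge1/2+\gamma$ be the fraction in phase on one side. For $a$ on the other side, let $s_a$ be the fraction in phase among her $d$ neighbors across. The eigenvalue bound gives

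$$\sum_a(s_a-s)^2\le(4/d)\,\ell s(1-s)\le\ell/d.$$

Hence, on each side, majority rule recommends $\sigma_{t+1}(a)$ to all but a fraction $\eta\le1/(d\gamma^2)\le\gamma/2$ of the agents. In particular, the profile is not an equilibrium.

A side with current fraction $s$ in phase has expected next fraction $(1-p)(1-s)+p(1-\eta)$. This is within $\gamma-p\gamma/2$ of $\theta$. By Hoeffding's inequality, the next time fails to be good with conditional probability at most $4e^{-cn}$, where $c=p^2\gamma^2/4$. The claim follows. $\Box$

We turn to upper bounds. The first one covers all activation probabilities.

**Theorem 4.** *For every monotone $f$ and every initial profile $x$,*

$$\mathbb E_x\tau\le\frac{5n^2}{q^2}\prod_{a\in A}(1-p_a)^{-1/2}.$$

**Proof:** We verify (2) with $L=1$ and $\Lambda=\prod_a(1-p_a)^{-1/2}$. Fix $x$ and $j$, and put $h=\mathsf M^jg$. By Proposition 1 and (1),

$$\mathsf Uh-\mathsf Mh\ge\mathsf M^jw^-\ge\mathsf M^jw,\qquad \mathsf Mh-\mathsf Dh\ge\mathsf M^jw^+\ge\mathsf M^jw.$$

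Given that no falling agent is active, the mean of $h(X_1)$ is $\mathsf Uh(x)$. Given that no rising agent is active, it is $\mathsf Dh(x)$. The product of the probabilities of these two events is at least $\prod_a(1-p_a)$. So one of them, say $E$, has probability at least $1/\Lambda$. Therefore

$$\mathrm{Var}_x\big(h(X_1)\big)\ge\Pr(E)\big(\mathbb E_x[h(X_1)\mid E]-\mathsf Mh(x)\big)^2\ge\big(\mathsf M^jw(x)\big)^2/\Lambda.$$

Now apply Proposition 2. $\Box$

This proof silences all agents moving in one direction for a round, at a cost of up to $e^{\Theta(\lambda)}$. For small $p$, the same effect can be obtained much more cheaply. Over many rounds, we make an agent slightly more reluctant to give up her belief. She thereby builds a reserve, which later compensates for her chance of being active. Only agents who have had few occasions to build a reserve need to be silenced, and we can choose a round in which these are rare.

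Fix retention functions $\phi_a$ and an integer $k$. Along a sequence of profiles $y_0,y_1,\dots$, say that $a$ is *warned* at time $t$ if $\phi_a(y_t)=0$. Say that she is *fresh* at time $t$ if she is warned then and this is one of her first $k$ warnings. The *fresh weight* at time $t$ is the sum of $p_a$ over the agents fresh at that time.

**Proposition 5.** *Let $p\le1/12$ and $\kappa\ge0$, and let $k,L$ be integers with $3\le k\le L\le1/(2p)$. Suppose that every sequence $y_0,\dots,y_{L-1}$ has a time with fresh weight at most $\kappa$. Then (2) holds with this $L$ and*

$$\Lambda=\exp(8\lambda/k+2\kappa).$$

**Proof:** Fix $x$ and $j$. We construct a modified process $Y_0=x,Y_1,\dots,Y_L$. We then show that its law is not too far from the ordinary one, and that it raises the forecast by at least $\mathsf M^{j+L-1}w(x)$.

**The modified process.** Let $\rho\le L-1$ be the first time at which the fresh weight along $Y$ is at most $\kappa$. It is a stopping time. Define reserves by $c_0(a)=0$ and

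$$c_{t+1}(a)=\begin{cases}(1-p_a)\,c_t(a)&\text{if $a$ is not warned at time $t$,}\\ c_t(a)+2p_a/k&\text{if $a$ is fresh at time $t$,}\\ c_t(a)&\text{otherwise.}\end{cases}$$

The vector $c_{t+1}$ is determined by $Y_0,\dots,Y_t$, and $0\le c_t(a)\le2p_a\le1/6$. If $a$ has had at least $k$ warnings before time $t\le L$, then

$$c_t(a)\ge2p_a(1-p_a)^L\ge2p_a(1-Lp)\ge p_a. \tag{3}$$

Put

$$z_t(a)=(1-c_t(a))\,Y_t(a),\qquad z'_t(a)=(1-p_a)z_t(a)+p_af_a(Y_t).$$

Given $Y_0,\dots,Y_t$, draw the coordinates of $Y_{t+1}$ independently, as follows.

- If $t<\rho$, set $Y_{t+1}(a)=1$ with probability $z'_t(a)/(1-c_{t+1}(a))$.
- If $t=\rho$, perform an ordinary round, except that fresh agents with belief 1 keep it.
- If $t>\rho$, perform an ordinary round.

For $t<\rho$, write $c=c_t(a)$ and $c'=c_{t+1}(a)$. Since $\phi_a(Y_t)=f_a(Y_t)$ whenever $Y_t(a)=1$, the probability that $Y_{t+1}(a)=1$ is as follows.

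| $Y_t(a)$ | $f_a(Y_t)$ | Ordinary round | Modified round |
|---|---|---|---|
| 0 | 0 | $0$ | $0$ |
| 1 | 1 | $1$ | $1$ |
| 0 | 1 | $p_a$ | $p_a+p_a\dfrac{c'}{1-c'}$ |
| 1 | 0 | $1-p_a$ | $1-p_a+(1-p_a)\dfrac{c'-c}{1-c'}$ |

In the third row, the increase is at most $2.4p_a^2$. In the fourth row, it is zero unless $a$ is fresh, and then it is at most $2.4(1-p_a)p_a/k\le p_a$. So all entries lie in $[0,1]$.

**The cost of the modification.** Only rising and falling agents can change their beliefs in the modified process. Its path law therefore has a density with respect to the ordinary one. Let $W_t$ be this density for paths up to time $t$.

Let $\delta_t(a)$ be the modified probability of $Y_{t+1}(a)=1$ minus the ordinary one, and put

$$\chi_t(a)=\frac{\delta_t(a)^2}{p_a(1-p_a)}.$$

These are functions of the path up to time $t$. Under the ordinary law, independence of the coordinates gives

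$$\mathbb E_x\big[W_{t+1}^2\mid X_0,\dots,X_t\big]=W_t^2\prod_a\big(1+\chi_t(a)\big).$$

Thus $W_t^2\exp\big(-\sum_{s<t}\sum_a\chi_s(a)\big)$ is a supermartingale starting at 1. Along any path, the nonzero terms $\chi_t(a)$ are of three kinds.

- A rising agent before time $\rho$ has $\chi_t(a)\le7p_a^3$. Her total is at most $7Lp_a^3\le3.5p_a^2\le2p_a/k$.
- A fresh falling agent before time $\rho$ has $\chi_t(a)\le6p_a/k^2$. She is fresh at most $k$ times, so her total is at most $6p_a/k$.
- A fresh falling agent at time $\rho$ has $\chi_\rho(a)=p_a/(1-p_a)\le2p_a$. These terms sum to at most $2\kappa$.

Consequently,

$$\mathbb E_xW_L^2\le\exp(8\lambda/k+2\kappa)=\Lambda. \tag{4}$$

**The gain in the forecast.** Extend each function $h$ on profiles to $z\in[0,1]^A$ by $h(z)=\mathbb E\,h(Z)$, where the $Z(a)$ are independent Bernoulli variables with means $z(a)$. Inequalities between functions pass to their extensions, and increasing functions have increasing extensions. The extension is multilinear. Hence $\mathbb E\,h(\zeta)=h(\mathbb E\zeta)$ for every random $\zeta\in[0,1]^A$ with independent coordinates.

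Condition on $Y_0,\dots,Y_t$, and draw such a $Z$ with means $z_t$. Then $Z\le Y_t$, and so $f(Z)\le f(Y_t)$. In an ordinary or an upward round from $Z$, replace the recommendations $f(Z)$ by $f(Y_t)$. This can only raise the outcome, and it makes the coordinates of the outcome independent. For increasing $h$, we obtain

$$(\mathsf Mh)(z_t)\le h(z'_t),\qquad(\mathsf Uh)(z_t)\le h(z''_t), \tag{5}$$

where $z''_t(a)=z_t(a)+p_a(1-z_t(a))f_a(Y_t)$.

Define the increasing functions

$$h_t=\mathsf M^{j+L-t}g\quad(0\le t\le L),\qquad v_t=\mathsf M^{j+L-1-t}\mathsf Ug\quad(0\le t<L).$$

Proposition 1 gives $v_t\le\mathsf Uh_{t+1}$.

For $t<\rho$, the coordinates of $z_{t+1}$ are conditionally independent with means $z'_t$, by construction. So (5) yields

$$\mathbb E\big[v_{t+1}(z_{t+1})\mid Y_0,\dots,Y_t\big]=v_{t+1}(z'_t)\ge(\mathsf Mv_{t+1})(z_t)=v_t(z_t).$$

Since $z_0=x$ and $\rho$ is bounded, optional stopping gives

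$$\mathbb E\,v_\rho(z_\rho)\ge v_0(x). \tag{6}$$

Next we check that the conditional mean of $Y_{\rho+1}(a)$ is at least $z''_\rho(a)$. There are three cases.

- If $Y_\rho(a)=0$, both quantities equal $p_af_a(Y_\rho)$.
- If $Y_\rho(a)=1$, and $a$ is fresh or $f_a(Y_\rho)=1$, the mean is 1.
- Otherwise $a$ is falling and not fresh, so she has had at least $k$ earlier warnings. By (3), the mean is $1-p_a\ge1-c_\rho(a)=z''_\rho(a)$.

Using (5) again,

$$\mathbb E\big[h_{\rho+1}(Y_{\rho+1})\mid Y_0,\dots,Y_\rho\big]\ge h_{\rho+1}(z''_\rho)\ge(\mathsf Uh_{\rho+1})(z_\rho)\ge v_\rho(z_\rho).$$

The remaining rounds are ordinary, and $h_t=\mathsf Mh_{t+1}$. Together with (6), this gives $\mathbb E\,h_L(Y_L)\ge v_0(x)$.

Finally, (1) gives $v_0-h_0=\mathsf M^{j+L-1}w^-$, and $h_0(x)=\mathbb E_xh_L(X_L)$. By the Cauchy–Schwarz inequality and (4),

$$\begin{aligned}0\le\mathsf M^{j+L-1}w(x)&\le\mathbb E\,h_L(Y_L)-h_0(x)\\&=\mathbb E_x\big[W_L\,\big(h_L(X_L)-h_0(x)\big)\big]\le\sqrt{\Lambda\,\mathrm{Var}_x\big(h_L(X_L)\big)}.\end{aligned}$$

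Since $h_L=\mathsf M^jg$, this is (2). $\Box$

Our main theorem follows by counting the times at which agents can be fresh.

**Theorem 6.** *Let $f$ be monotone with at most $r$ types, where $r=n$ is always allowed. If $p\le1/2$, then for every initial profile $x$,*

$$\mathbb E_x\tau\le\frac{3n^2}{pq^2}\exp\big(\lambda\min\{19\sqrt p,\;43rp\}\big).$$

**Proof:** For $p_a\le1/2$ we have $(1-p_a)^{-1/2}\le e^{p_a}$. Theorem 4 therefore gives $\mathbb E_x\tau\le3n^2e^\lambda/(pq^2)$. This proves the bound with exponent $19\lambda\sqrt p$ when $p>1/18$, and the bound with exponent $43\lambda rp$ when $rp>1/12$. For the remaining cases, note that $\lfloor s\rfloor\ge3s/4$ whenever $s\ge3$.

Suppose that $p\le1/18$. Take $\phi_a=f_a$, $k=\lfloor(2p)^{-1/2}\rfloor\ge3$ and $L=k^2\le1/(2p)$. Each agent is fresh at most $k$ times, so the fresh weights at $L$ times sum to at most $k\lambda$. One of them is at most $\kappa=\lambda/k$. Proposition 5 applies with

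$$\ln\Lambda=10\lambda/k\le19\lambda\sqrt p.$$

Suppose that $rp\le1/12$. Choose retention functions of which at most $r$ are distinct. Take $k=\lfloor1/(4rp)\rfloor\ge3$ and $L=rk+1\le1/(2p)$. Agents with the same retention function are fresh at the same times. Hence at most $rk$ times have any fresh agent, and we may take $\kappa=0$. Proposition 5 applies with

$$\ln\Lambda=8\lambda/k\le43\lambda rp.$$

In both cases $5L\le3/p$, so Proposition 2 gives the stated bound. $\Box$

Let $\mathcal T(n,p)$ be the largest expected convergence time of majority rule, over all networks with $n$ agents and all initial profiles, when every $p_a$ equals $p$. Let $\mathcal T_r(n,p)$ be the same maximum over networks with at most $r$ blocks. We close the section with what Theorems 3, 4 and 6 say about these quantities.

- For every fixed $p\in(0,1)$, we have $\mathcal T(n,p)=2^{\Theta(n)}$. Exponential time already occurs on undirected networks whose degree depends only on $p$.
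- If $p=O((\log n/n)^{2/3})$, then $\mathcal T(n,p)$ is bounded by a polynomial in $n$ and $1/p$. For example, $p=n^{-2/3}$ gives $O(n^4)$ rounds, with $n^{1/3}$ active agents per round on average.
- If $p\sqrt{n/\log n}$ is unbounded, then no such polynomial bound holds.
- For fixed $r\ge3$, the time $\mathcal T_r(n,p)$ is bounded by a polynomial in $n$ and $1/p$ if and only if $p=O(\sqrt{\log n/n})$.

## 4 Related Work

The closest work is Zhou [2013], which supplies the model and the convergence theorem. Its proof separates increasing from decreasing updates, and our one-sided rounds come from that idea. The difference is that we never wait for an entire increasing phase to occur by chance. We only compare the forecast with and without a single one-sided round.

Monotone belief evolution functions are also studied as monotone Boolean networks. Some equilibrium is always reachable in at most $n$ single updates, although a specified reachable equilibrium may need exponentially many; see Melliti et al. [2016]. Aracena et al. [2018] construct one sequence of $O(n^3)$ single updates that brings every monotone network to equilibrium. These results concern chosen schedules, whereas our schedule is random and has simultaneous updates.

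For undirected networks, energy arguments show that synchronous majority rule has eventual period at most two [Goles and Olivos, 1980]. Hoefer and Suri [2012] prove polynomial convergence in symmetric interaction games, for sequential updates and for a specially designed concurrent protocol. Our upper bounds need no symmetry of the ties. For directed networks, deciding whether synchronous majority rule converges is PSPACE-complete [Chistikov et al., 2020].

Independent activation is known as $\alpha$-asynchronous updating in the theory of cellular automata [Fatès, 2014]. Rouquier et al. [2011] describe long-lived flashing under the minority rule. Theorem 3 uses the same familiar kind of oscillation, and its purpose is to show how sharp the upper bounds are. Zehmakan [2023] obtains exponential times from a different source, namely random tie-breaking. Mossel [2026] determines consensus times for monotone rules when one agent acts at a time and samples her neighbors afresh.

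Several of our tools have precedents. Proposition 1 is in the spirit of the censoring inequality of Peres and Winkler [2013], which compares update schedules for monotone spin systems started from the top state. It also recalls the absence of attracting cycles in cooperative differential equations [Hirsch, 1985]. Bounding a sum of one-signed influences by orthogonality is familiar from monotone Boolean functions [O'Donnell and Servedio, 2007]. In Proposition 5, the vector $z_t$ plays a role similar to the link in an intertwining of Markov chains [Diaconis and Fill, 1990], and the last step is the variance bound of Chapman and Robbins [1951].

## 5 Conclusion

We bounded the convergence time of random belief evolution, for independent activation with probabilities that are constant in time.

- For fixed probabilities, all monotone rules converge in $2^{O(n)}$ expected rounds. Majority rule shows that this is optimal up to the constant in the exponent.
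- For a common probability $p\le1/2$, the expected time is at most $3n^2p^{-3}\exp(19np^{3/2})$, with no restriction on the network.
- With boundedly many types, the exponent improves to $O(np^2)$. Majority rule on three blocks attains this order, which determines the threshold for polynomial convergence in that class.

Two questions remain open. We have not determined the base of the exponential for fixed $p$. Also, for arbitrary networks, we only locate the threshold for polynomial convergence between the orders $(\log n/n)^{2/3}$ and $(\log n/n)^{1/2}$.
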